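\documentclass{article}
\usepackage{amsmath,amssymb}

\begin{document}

\title{\bf Student's $t$-distribution and other laws determined by weighted regressions of order statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Take the $p$th powers of the distances from an order statistic to the lower and to the upper order statistics, and average them on each side with arbitrary nonnegative weights. For $p>0$ we prove that there is exactly one location-scale family of continuous distributions for which the regressions of the two averages on that order statistic are finite and in a prescribed positive ratio. For $p\le 0$ (logarithms when $p=0$) there is at most one such family with a locally bounded density. This gives characterizations of the $t$-distribution with any real number $\nu>0$ of degrees of freedom, among locally bounded densities when $\nu\le1$. For the Cauchy distribution, the sample median and quartiles suffice.
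\end{abstract}

\section{Discussion of the Results}

Student's $t$-distribution is both a basic sampling distribution and a standard model for heavy tails. For real $\nu>0$, the $t_\nu$-distribution has density proportional to
\[
\left(1+\frac{x^2}{\nu}\right)^{-(\nu+1)/2},\qquad -\infty<x<\infty .
\]
The case $\nu=1$ is the Cauchy distribution.

Let $X_{1:n}\le\dots\le X_{n:n}$ be the order statistics of $n\ge3$ independent observations with a continuous distribution function (cdf) $F$, and fix $2\le k\le n-1$. Several known characterizations have the form
\begin{equation}\label{equal}
\frac1{k-1}\sum_{i<k}E[(X_{k:n}-X_{i:n})^p\mid X_{k:n}=x]
=\frac{\kappa^p}{n-k}\sum_{j>k}E[(X_{j:n}-X_{k:n})^p\mid X_{k:n}=x].
\end{equation}
For $n=3$, Nevzorov et al.\ \cite{NBA} obtained $t_2$ from $p=\kappa=1$, Akhundov et al.\ \cite{ABN} solved the case $p=1$, $\kappa>0$, and Akhundov and Nevzorov \cite{AN} obtained $t_3$ from $p=2$, $\kappa=1$. Yanev and Ahsanullah \cite{YA}, whose paper is our starting point, extended these results to all $n$ and $k$; see also \cite{BA}. The linear relation between the median of an odd sample and its two neighbours is also studied in \cite{ABN}.

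To reach other degrees of freedom, \cite{YA} (for integers $\nu\ge3$) and Wang \cite{W} (for $n=3$, $\nu>2$) keep the squares but measure the deviations from a multiple of $X_{k:n}$. This requires a finite variance, and for $\nu\ne3$ the relation is not preserved by a shift of the observations. In a separate line of work, following Koenker \cite{K} for $\nu=2$, Bernardi et al.\ \cite{BBP} showed that the quantiles and $L_\nu$-quantiles of $t_\nu$ coincide for integer $\nu$; see also \cite{BMP}. For integers $\nu\ge2$ this says that $t_\nu$ satisfies (\ref{equal}) with $p=\nu-1$ and $\kappa=1$.

The characterizations above use first or second powers, and either equal weights or adjacent order statistics. We remove both restrictions. Let $a_1,\dots,a_{k-1}$ and $b_{k+1},\dots,b_n$ be nonnegative weights with $\sum a_i=\sum b_j=1$. Let $\kappa>0$, and for $r>0$ put
\[
\psi(r)=\frac{r^p-1}{p}\quad(p\neq0),\qquad \psi(r)=\log r\quad(p=0).
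\]
We study the relation
\begin{equation}\label{main}
\sum_{i<k}a_iE[\psi(X_{k:n}-X_{i:n})\mid X_{k:n}=x]
=\sum_{j>k}b_jE[\psi(\kappa(X_{j:n}-X_{k:n}))\mid X_{k:n}=x].
\end{equation}
We say that $F$ \emph{satisfies} (\ref{main}) if, for $F$-almost every $x$, the terms of positive weight are finite and equality holds. This property is invariant under changes of location and scale. For equal weights and $p\ne0$ it is (\ref{equal}).

Let $d\ge1$ be the least distance from $k$ to an index of positive weight. Let $S$ and $T$ be random variables with the mixed beta distributions
\[
S\sim\sum_{i<k}a_i\,\mathrm{Beta}(i,k-i),\qquad
T\sim\sum_{j>k}b_j\,\mathrm{Beta}(n+1-j,j-k).
\]

\medskip
{\bf Theorem 1 (arbitrary weights and powers)}\ {\it Fix $n$, $k$, the weights, $\kappa>0$ and a real $p>-d$.

(i) If $p>0$, the continuous cdfs satisfying (\ref{main}) form exactly one location-scale family.

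(ii) If $p\le0$, the cdfs with a locally bounded density satisfying (\ref{main}) form at most one location-scale family.

(iii) For every $F$ in (i) or (ii) there are $C_1,C_2\in(0,\infty)$ such that
\[
F(-x)\sim C_1x^{-1/\gamma},\qquad 1-F(x)\sim C_2x^{-1/\delta}\qquad(x\to\infty),
\]
where $\gamma$ and $\delta$ are the unique positive roots of
\begin{equation}\label{roots}
E\psi(S^{-\gamma}-1)=\psi(\kappa),\qquad E\psi(T^{-\delta}-1)=\psi(1/\kappa).
\end{equation}}

The choice $p=1$ covers every convex combination of order statistics taken from both sides of $X_{k:n}$.

\medskip
{\bf Corollary (linear regression)}\ {\it Let $w_l\ge0$ for $l\ne k$, with $\sum_{l\ne k}w_l=1$ and $0<\lambda:=\sum_{i<k}w_i<1$. Up to location and scale, there is exactly one continuous cdf for which the regressions of positive weight are finite and
\[
\sum_{l\ne k}w_lE[X_{l:n}\mid X_{k:n}=x]=x\qquad\mbox{for $F$-almost every $x$}.
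\]
Its left tail index is $1/\gamma$, where $0<\gamma<\min\{i:w_i>0\}$ solves
\[
\sum_{i<k,\ w_i>0}w_i\prod_{l=i}^{k-1}\frac{l}{l-\gamma}=1 .
\]}

\noindent This is Theorem 1 with $a_i=w_i/\lambda$, $b_j=w_j/(1-\lambda)$ and $\kappa=(1-\lambda)/\lambda$.

\medskip
{\bf Remarks}\ (i) Weights that are constant on each side of $k$ give the relation in Theorem 1 of \cite{YA}, whose solution is the $Q$-family of \cite{ABN}.

(ii) For each $n=2r+1$, exactly one continuous location-scale family has the regression of the midrange on the median equal to the median. Here $\prod_{l=1}^r(1-\gamma/l)=1/2$. The tail index is $2$ for $n=3$, where the law is $t_2$, and $(3+\sqrt5)/2$ for $n=5$.

(iii) The condition $p>-d$ loses nothing. A quantile function has a finite derivative almost everywhere, and the density of $S$ or of $T$ is of exact order $(1-s)^{d-1}$ at $1$. Hence for $p\le-d$ one side of (\ref{main}) is infinite almost everywhere.

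(iv) For $p\le0$ we prove existence only in the cases of the next theorem.

\medskip
We now identify the weights and powers that lead to Student's distribution in our results.

\medskip
{\bf Theorem 2 ($t_\nu$ and Cauchy distributions)}\ {\it Let $F$ be continuous and $\kappa=1$.

(i) Let $\nu>0$ be real, $p=\nu-1$, $a_i=1/(k-1)$ and $b_j=1/(n-k)$. If $\nu\le1$, assume that $F$ has a locally bounded density. Then $F$ satisfies (\ref{main}) if and only if it is a $t_\nu$-distribution up to location and scale.

(ii) Let $p=0$, and let the weights satisfy $a_i=a_{k-i}$ and $b_j=b_{n+1+k-j}$. Assume that $F$ has a locally bounded density. Then $F$ satisfies (\ref{main}) if and only if it is a Cauchy distribution up to location and scale.}

\medskip
{\bf Remarks}\ (i) For $\nu=2$ and $\nu=3$, part (i) gives the characterizations in \cite{YA}. For larger $\nu$ it replaces their relation by a shift invariant one. It also reaches the $t$-distributions that have no mean.

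(ii) Take $n=4r-1$, $k=2r$ and $a_r=b_{3r}=1$ in part (ii). Among locally bounded densities, the Cauchy family is then characterized by the equality of two finite regressions that involve only the median and the quartiles:
\[
E[\log(X_{2r:n}-X_{r:n})\mid X_{2r:n}]=E[\log(X_{3r:n}-X_{2r:n})\mid X_{2r:n}].
\]

(iii) Unlike \cite{YA}, we do not pass to a differential equation. We compare quantile functions at an extremum of their difference, adapting the classical maximum principle and the Phragm\'en--Lindel\"of device. Lemma 3 below is a nonlinear relative of the theorem of Lau and Rao \cite{LR}, which Dembi\'nska and Weso\l owski \cite{DW} applied to one-sided linear regressions of order statistics. We prove the lemma directly.

\section{Proofs}

We begin with some notation and five lemmas. Write $r_+=\max(r,0)$. The letter $C$ denotes positive constants that may change from line to line.

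For a positive random variable $D$ with $E|\psi(D)|<\infty$, put $\|D\|=\psi^{-1}(E\psi(D))$. This is $(ED^p)^{1/p}$, or $\exp E\log D$ if $p=0$; for $p>0$ we also allow $D\ge0$. It is positively homogeneous. If $D\le D'$ then $\|D\|\le\|D'\|$, with equality only if $D=D'$ a.s. Note also that
\begin{equation}\label{hom}
\psi(\lambda r)-\psi(\lambda r')=\lambda^p(\psi(r)-\psi(r')),\qquad\lambda>0 .
\end{equation}

Let $\alpha=\min\{i:a_i>0\}$ and $\beta=n+1-\max\{j:b_j>0\}$. The density of $S$ is
\begin{equation}\label{dens}
g(s)=s^{\alpha-1}g_0(s),\qquad 0<g_0(s)\le C(1-s)^{d-1}\quad(0\le s<1),
\end{equation}
where $g_0$ is a polynomial. The density of $T$ has the same form, with $\beta$ in place of $\alpha$. Since $s^{-\rho}-1\ge\rho(1-s)$ and $p>-d$, the quantity $\|S^{-\rho}-1\|$ is defined exactly for $0<\rho<\alpha/p_+$, where $\alpha/0=\infty$. By dominated and monotone convergence, it increases continuously and strictly from $0$ to $\infty$ on this interval. Thus (\ref{roots}) has unique roots, and $\gamma p_+<\alpha$, $\delta p_+<\beta$.

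For an increasing function $Q$ on $(0,1)$, put $V_u=1-(1-u)T$ and
\[
L_Q(u)=\|Q(u)-Q(uS)\|,\qquad R_Q(u)=\|Q(V_u)-Q(u)\| .
\]
Call $Q$ a \emph{solution} if it is continuous and strictly increasing, these quantities are defined, and
\begin{equation}\label{eq}
L_Q(u)=\kappa R_Q(u)\qquad\mbox{for all }0<u<1 .
\end{equation}
Increasing affine images of solutions are solutions. The \emph{reflection} $-Q(1-u)$ is a solution of the problem with $(T,S,1/\kappa)$ in place of $(S,T,\kappa)$. We use it to transfer statements from $u\to0$ to $u\to1$.

\medskip
{\bf Lemma 1}\ Let $F$ be continuous, with a locally bounded density if $p\le0$. If $F$ satisfies (\ref{main}), then its quantile function $Q$ is a solution. Conversely, if a strictly increasing $Q$ satisfies (\ref{eq}) and $U$ is uniform on $(0,1)$, then $Q(U)$ has a continuous cdf satisfying (\ref{main}).

\medskip
{\bf Proof.}\ Write $X_{l:n}=Q(U_{l:n})$ with uniform order statistics. Given $U_{k:n}=u$, the variables $U_{i:n}/u$ and $(1-U_{j:n})/(1-u)$ have the beta laws in the definitions of $S$ and $T$. So, with $u=F(x)\in(0,1)$, the two sides of (\ref{main}) are
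\[
A(x)=E\psi(x-Q(uS)),\qquad B(x)=E\psi(\kappa(Q(V_u)-x)).
\]
This proves the converse statement. For the direct one, write
\[
A(x)=\frac1{F(x)}\int_{-\infty}^x\psi(x-z)\,g\!\left(\frac{F(z)}{F(x)}\right)dF(z).
\]
By (\ref{dens}), finiteness at one point gives $\int_{-\infty}^{-1}\psi(|z|)F(z)^{\alpha-1}dF(z)<\infty$. By dominated convergence, the part of the integral over $z<x-\varepsilon$ is therefore finite and continuous on $I=\{x:0<F(x)<1\}$.

The remaining part tends to $0$ with $\varepsilon$, locally uniformly on $I$. For $p>0$ this holds because $\psi$ is bounded on $(0,1]$ and $F$ is continuous. For $p\le0$, by (\ref{dens}) and the bound on the density, that part is at most $C\int_0^\varepsilon|\psi(r)|r^{d-1}dr$ in absolute value.

Hence $A$, and likewise $B$, is finite and continuous on $I$. So $A=B$ at every point of $I$ in the support of $F$. Suppose that a level set of $F$ in $I$ is an interval $[x_1,x_2]$ with $x_1<x_2$. Both endpoints lie in the support, and so
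\[
A(x_1)<A(x_2)=B(x_2)<B(x_1)=A(x_1),
\]
which is impossible. Thus $Q$ is continuous and (\ref{eq}) holds for every $u$.

\medskip
{\bf Lemma 2}\ Let $Q$ be a solution, and let $P$ be strictly increasing with $L_P(u)$ and $R_P(u)$ defined. If $Q-P$ attains its minimum over $(0,1)$ at $u$, then $L_P(u)\ge\kappa R_P(u)$. If it attains its maximum at $u$, then $L_P(u)\le\kappa R_P(u)$. In either case, if $P$ is also a solution, then $Q-P$ is constant.

\medskip
{\bf Proof.}\ At a minimum, $Q(v)-Q(u)\ge P(v)-P(u)$ for all $v$. Hence
\[
L_P(u)\ge L_Q(u)=\kappa R_Q(u)\ge\kappa R_P(u).
\]
If $P$ is a solution, equality holds throughout. Since $S$ and $T$ have positive densities, $Q(v)-Q(u)=P(v)-P(u)$ for almost every $v$, and by continuity for every $v$. At a maximum the inequalities are reversed.

\medskip
{\bf Lemma 3}\ Let $0<\rho<\alpha/p_+$ and $Z=S^{-\rho}$. Let $Y$ be positive, continuous and strictly increasing on $[t_0,\infty)$, $t_0>0$, and suppose that
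\begin{equation}\label{super}
\|Y(tZ)-Y(t)\|\le Y(t)\,\|Z-1\|,\qquad t\ge t_0 .
\end{equation}
Then $Y(t)/t$ has a finite limit as $t\to\infty$.

\medskip
{\bf Proof.}\ Let $A=\liminf_{t\to\infty}Y(t)/t\in[0,\infty]$. If $Y(t)/t<A$ somewhere, then $Y(t)/t$ attains its minimum over $[t_0,\infty)$ at some $t$. At that point $Y(tZ)\ge ZY(t)$, strictly when $Z$ is large, which contradicts (\ref{super}). Hence $A<\infty$ and $Y(t)\ge At$ for all $t\ge t_0$.

Suppose that $A<B<\limsup Y(t)/t$. We claim that some $c\in(A,(A+B)/2]$ has the following property:
\begin{equation}\label{claim}
\mbox{if $\ell>t_0$ and $Y(\ell)\ge B\ell$, then $Y(t)>ct$ on $[t_0,\ell]$.}
\end{equation}
Since $\ell$ can be arbitrarily large, (\ref{claim}) gives $A\ge c$. This contradiction will prove the lemma.

Assume that (\ref{claim}) fails for some $c$ in this range and some $\ell$. Let $t$ minimize $Y(t)/t$ on $[t_0,\ell]$. Then $Y(t)\le ct$ and $s:=t/\ell<1$. Put $m(z)=\max(B,Az)/c$. If $sZ\le1$, then $Y(tZ)/Y(t)\ge Z$. If $sZ>1$, then $Y(tZ)\ge\max(B\ell,AtZ)$, and so $Y(tZ)/Y(t)\ge m(sZ)/s$. Therefore (\ref{super}) yields
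\[
E\big[\psi(m(sZ)/s-1)-\psi(Z-1);\ sZ>1\big]\le0 .
\]
Let $\tau=\alpha/\rho>p_+$. The density of $sZ$ at $z>1$ is $\rho^{-1}s^\tau z^{-1-\tau}g_0((s/z)^{1/\rho})$. Using (\ref{hom}), we get
\begin{equation}\label{J}
\int_1^\infty\big[\psi(m(z)-s)-\psi(z-s)\big]\,z^{-1-\tau}g_0\big((s/z)^{1/\rho}\big)\,dz\le0 .
\end{equation}

Put $z_0=2B/(A+B)>1$, so that $m\ge z_0$. The integrand in (\ref{J}) is positive on $(1,z_0)$. On a fixed compact subinterval of $(1,z_0)$ it is bounded away from zero, uniformly in $s$ and $c$. So the integral over $(1,z_0)$ exceeds a positive constant independent of $s$ and $c$.

For $z>z_0$, the negative part of the bracket is at most
\[
e_c(z)=\max_{0\le s\le1}\big[\psi(z-s)-\psi(m(z)-s)\big]_+\le\psi(z)-\psi(z_0-1).
\]
As $c\downarrow A$ we have $\min(m(z),z)\to z$, whether $A>0$ or $A=0$. Hence $e_c(z)\to0$. Since $\tau>p_+$, dominated convergence gives $\int_{z_0}^\infty e_c(z)z^{-1-\tau}dz\to0$. As $g_0$ is bounded, (\ref{J}) is false for all $s\in(0,1)$ once $c$ is close enough to $A$. This proves (\ref{claim}).

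\medskip
{\bf Lemma 4}\ Let $Q$ be a solution with $Q(1/2)=0$, and let $W=Q(V_{1/2})>0$. Then $EW^{p_++\theta}<\infty$ for some $\theta\in(0,1)$. Moreover, the limits
\[
\lim_{u\to0}u^\gamma|Q(u)|\qquad\mbox{and}\qquad\lim_{u\to1}(1-u)^\delta Q(u)
\]
exist and are positive and finite.

\medskip
{\bf Proof.}\ Write $y=y(u)=-Q(u)$ for $u<1/2$.

\emph{Step 1: $u^\gamma y(u)$ does not tend to $0$.} Let $\eta=\min(\gamma,1)/2$. Choose $\sigma\in(1/2,1)$ with $\gamma(1-\sigma)<\eta$, and put $P(u)=-(t+t^\sigma)$, where $t=u^{-\gamma}$. The concavity of $t+t^\sigma$ and (\ref{roots}) give
\[
L_P(u)\le\kappa(t+\sigma t^\sigma).
\]
On the other side,
\[
P(V_u)-P(u)\ge(t+t^\sigma)\big(1-(u/V_u)^{\gamma/2}\big).
\]
For $u<1/2$, the density of $V_u$ is at most $C(v-u)^{d-1}$ on $(u,1)$. Splitting at $v=2u$, we find, with a constant $c\in(0,1)$,
\[
E\big|\psi\big(1-(u/V_u)^{\gamma/2}\big)\big|
\le Cu^d\int_0^1|\psi(cr)|r^{d-1}dr+C\int_{2u}^1(u/v)^\eta dv\le Cu^\eta .
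\]
Thus $R_P(u)\ge(t+t^\sigma)(1-Cu^\eta)$ for small $u$. Since $u^\eta=o(t^{\sigma-1})$, there is $u_0\in(0,1/2)$ such that $L_P<\kappa R_P$ on $(0,u_0)$.

Choose $\varepsilon>0$ so small that $(Q-\varepsilon P)(u_0/2)<Q(u_0)$. On $[u_0,1)$ we have $Q-\varepsilon P>Q(u_0)$. If $u^\gamma y(u)\to0$, then $Q-\varepsilon P\to+\infty$ at $0$. So $Q-\varepsilon P$ attains its minimum at a point of $(0,u_0)$, contrary to Lemma 2. This proves Step 1, and in particular $y(u)\to\infty$ as $u\to0$.

\emph{Step 2: the moment of $W$.} Since $V_u\le V_{1/2}$, equation (\ref{eq}) gives
\begin{equation}\label{upper}
\|y(uS)-y(u)\|\le\kappa y\,\|1+W/y\| .
\end{equation}
By dominated convergence, $\|1+W/y\|\to1$ as $u\to0$. Let $\gamma<\rho<\alpha/p_+$. Then $\|S^{-\rho}-1\|>\kappa$, so $Y(t)=y(t^{-1/\rho})$ satisfies (\ref{super}) for large $t$. By Lemma 3, $y(u)=O(u^{-\rho})$.

By reflection, $Q(u)=O((1-u)^{-\rho'})$ as $u\to1$, for some $\rho'$ with $\rho'p_+<\beta$. Hence $W\le CT^{-\rho'}$, and $EW^{p_++\theta}<\infty$ as soon as $\rho'(p_++\theta)<\beta$.

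\emph{Step 3: the limit.} For $r\ge0$ we have $\psi(1+r)\le C(r^\theta+r^{p_++\theta})$. So $\|1+W/y\|\le1+Cy^{-\theta}$ for large $y$. Now take $\sigma\in(1-\theta,1)$ and put $\tilde y=y+y^\sigma$. By concavity and (\ref{upper}), for small $u$,
\[
\|\tilde y(uS)-\tilde y(u)\|\le\kappa(y+\sigma y^\sigma)(1+Cy^{-\theta})\le\kappa\tilde y(u).
\]
Lemma 3 with $\rho=\gamma$ shows that $u^\gamma\tilde y(u)$ has a finite limit. Since $\tilde y\sim y$, the function $u^\gamma y(u)$ has the same limit, which is positive by Step 1. The limit at $1$ follows by reflection.

\medskip
{\bf Lemma 5}\ Let $Q$ be a solution with $Q(1/2)=0$. There are $\sigma\in(0,1)$ and $K<\infty$ with the following property. Put
\[
\Phi(x)=\max(1,|x|)+\max(1,|x|)^\sigma,\qquad P=Q+\varepsilon\Phi(Q),
\]
where $0<|\varepsilon|\le1/8$. Then $\varepsilon\,(L_P(u)-\kappa R_P(u))>0$ whenever $|Q(u)|\ge K$.

\medskip
{\bf Proof.}\ Take $\theta$ as in Lemma 4, valid for both $Q$ and its reflection, and fix $\sigma\in(1/(1+\theta),1)$. The function $\Phi$ is $2$-Lipschitz, so the increments of $P$ lie between $3/4$ and $5/4$ times those of $Q$. Thus $P$ is strictly increasing, and $L_P$, $R_P$ are defined. Reflection interchanges $L$ and $R$ and changes the sign of $\varepsilon$. It therefore suffices to treat $Q(u)=-y$ with $y$ large. No constant below depends on $\varepsilon$.

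Put $s=1+\varepsilon\Phi'(-y)\in[3/4,5/4]$ and
\[
\Delta(x)=\Phi(x)-\Phi(-y)-\Phi'(-y)(x+y)=\Phi(x)+(1+\sigma y^{\sigma-1})x-(1-\sigma)y^\sigma .
\]
Then
\[
P(v)-P(u)=s(Q(v)-Q(u))+\varepsilon\Delta(Q(v)).
\]
Since $\Phi$ is concave on $(-\infty,-1]$, we have $\Delta\le0$ there. Consequently
\begin{equation}\label{left}
\varepsilon\,(L_P(u)-sL_Q(u))\ge0 .
\end{equation}

For $x\ge-1$ we have $\Delta(x)\le2+4x_+-(1-\sigma)y^\sigma$. With $c=(1-\sigma)/8$ and $y$ large, this gives
\[
\Delta(x)\le-cy^\sigma\quad(-1\le x\le cy^\sigma),\qquad \Delta(x)\le4x\quad(x>cy^\sigma).
\]
Let $\xi=Q(V_u)$, so that $Q(1-T)\le\xi\le W$. Put $D=1+\xi/y>0$ and
\[
N=\frac1\varepsilon\left[\psi\!\left(D+\frac{\varepsilon\Delta(\xi)}{sy}\right)-\psi(D)\right].
\]
For either sign of $\varepsilon$, this expression increases with the value of $\Delta(\xi)$. We obtain three bounds.
\begin{itemize}
\item If $\xi\le cy^\sigma$, then $N\le0$.
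\item If $0\le\xi\le cy^\sigma$, then $1\le D\le2$. Replacing $\Delta(\xi)$ by $-cy^\sigma$ and using the mean value theorem, we get $N\le-c_1y^{\sigma-1}$ with $c_1>0$. This event has probability at least $\Pr(T\le1/2)-\Pr(W>cy^\sigma)$, which is bounded away from zero for large $y$.
\item If $\xi>cy^\sigma$, then $\Delta(\xi)/y\le4D$ and $1\le D\le1+W$. By (\ref{hom}), and since $|4\varepsilon/s|\le2/3$, we get $N\le D^p\psi(1+4\varepsilon/s)/\varepsilon\le C(1+W)^{p_+}$.
\end{itemize}
By the moment bound of Lemma 4, for some $c_2>0$,
\[
EN\le-c_2y^{\sigma-1}+CE\big[(1+W)^{p_+};W>cy^\sigma\big]\le-c_2y^{\sigma-1}+Cy^{-\sigma\theta}.
\]
This is negative for large $y$, because $\sigma\theta>1-\sigma$. The inequality $EN<0$ says that $\varepsilon(R_P(u)-sR_Q(u))<0$. Together with (\ref{left}) and (\ref{eq}), this proves the lemma.

\subsection{Proof of Theorem 1}

Part (iii) follows from Lemmas 1 and 4 by inverting the asymptotics of $Q$.

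\medskip
\emph{Uniqueness in (i) and (ii).} By Lemma 1, it suffices to show that two solutions $Q$ and $Q_1$ that vanish at $1/2$ are proportional. By Lemma 4, $Q_1/Q$ has positive finite limits at $0$ and at $1$. Suppose that they differ, and take $c$ strictly between them. Then $Q_1-cQ$ tends to $+\infty$ at both ends, or to $-\infty$ at both ends. So it attains an extremum and is not constant, contrary to Lemma 2. The limits are therefore equal. After rescaling $Q_1$, we have $Q_1-Q=o(|Q|)$ at both ends.

Take $\Phi$ and $K$ from Lemma 5, and let $0<\varepsilon\le1/8$. The function $Q_1-Q-\varepsilon\Phi(Q)$ tends to $-\infty$ at both ends, so it attains its maximum at some $u_\varepsilon$. Lemmas 2 and 5 force $|Q(u_\varepsilon)|<K$. Hence $u_\varepsilon\to u_*\in(0,1)$ along a sequence $\varepsilon\to0$. For every $u$,
\[
(Q_1-Q)(u)-\varepsilon\Phi(Q(u))\le(Q_1-Q)(u_\varepsilon).
\]
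In the limit we see that $Q_1-Q$ attains its maximum at $u_*$. By Lemma 2 it is constant, and so $Q_1=Q$.

\medskip
\emph{Existence in (i).} Let $p>0$. We first solve a truncated problem. For $0<\varepsilon<1/2$, let $\mathcal C$ be the set of nondecreasing functions $Q:(0,1)\to[0,1]$ that equal $0$ on $(0,\varepsilon)$ and $1$ on $(1-\varepsilon,1)$. It is a complete lattice under the pointwise order. For $Q\in\mathcal C$ and $\varepsilon\le u\le1-\varepsilon$, consider
\[
H(x)=E(x-Q(uS))_+^p-\kappa^pE(Q(V_u)-x)_+^p,\qquad0\le x\le1 .
\]
The events $Q(uS)=0$ and $Q(V_u)=1$ have positive probability. So $H$ is continuous and strictly increasing, with $H(0)<0<H(1)$. Let $\Gamma Q(u)$ be its root, and put $\Gamma Q=Q$ outside $[\varepsilon,1-\varepsilon]$.

Since $H(x)$ is nonincreasing in both $u$ and $Q$, the map $\Gamma$ sends $\mathcal C$ into itself and preserves order. By Tarski's theorem \cite{T}, an order-preserving self-map of a complete lattice has a fixed point. A fixed point of $\Gamma$ satisfies $L_Q=\kappa R_Q>0$ on $[\varepsilon,1-\varepsilon]$. Let $Q_\varepsilon$ be its increasing affine image with
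\[
Q_\varepsilon(1/2)=0,\qquad R_{Q_\varepsilon}(1/2)=1 .
\]

Next we bound $Q_\varepsilon$, with constants independent of $\varepsilon$. Put $Y=1-Q_\varepsilon\ge1$ on $(0,1/2]$. For $\varepsilon\le u\le1/2$, the inequality $V_u\le V_{1/2}$ gives $R_{Q_\varepsilon}(u)^p\le2^p(1+Y(u)^p)$. Hence
\[
EY(uS)^p\le2^p\big(Y(u)^p+\kappa^pR_{Q_\varepsilon}(u)^p\big)\le CY(u)^p .
\]
The resulting bound also holds for $u<\varepsilon$, since $Y$ is constant on $(0,\varepsilon)$. Let $J(u)=\int_0^uY(v)^pv^{\alpha-1}dv$. As $Y$ is nonincreasing, (\ref{dens}) gives
\[
\frac{u^\alpha Y(u)^p}{\alpha}\le J(u)\le(2u)^\alpha\int_0^{1/2}Y(us)^ps^{\alpha-1}ds\le Cu^\alpha EY(uS)^p\le C_0u^\alpha Y(u)^p .
\]
Thus $J(1/2)\le C_0$, and $J(u)\le C_0uJ'(u)$ almost everywhere. Integration gives $J(u)\le C_0(2u)^{1/C_0}$. Applying the same argument to the reflection, we find $\eta>0$ such that
\begin{equation}\label{tight}
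|Q_\varepsilon(u)|^p\le Cu^{\eta-\alpha},\qquad|Q_\varepsilon(1-u)|^p\le Cu^{\eta-\beta},\qquad0<u\le1/2 .
\end{equation}

By Helly's selection theorem, $Q_\varepsilon$ converges pointwise to a finite nondecreasing function $Q$ along a sequence $\varepsilon\to0$. Since $ES^{\eta-\alpha}$ and $ET^{\eta-\beta}$ are finite, (\ref{tight}) allows dominated convergence. Hence $Q$ satisfies (\ref{eq}) with finite sides, and $R_Q(1/2)=1$.

It remains to show that $Q$ is strictly increasing. If $Q(u_1)=Q(u_2)$ with $u_1<u_2$, then monotonicity gives
\[
L_Q(u_2)\le L_Q(u_1)=\kappa R_Q(u_1)\le\kappa R_Q(u_2)=L_Q(u_2).
\]
So both inequalities are equalities. The first gives $Q(u_1s)=Q(u_2s)$ for almost every $s\in(0,1)$. The corresponding intervals $(u_1s,u_2s)$ cover $(0,u_2)$, so $Q$ is constant on $(0,u_2)$. In the same way, the second shows that $Q$ is constant on $(u_1,1)$. This contradicts $R_Q(1/2)=1$. The converse part of Lemma 1 now completes the proof.

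\subsection{Proof of Theorem 2}

In both parts $p>-1\ge-d$, and Student densities are bounded. By Theorem 1, we only need to check that one member of the stated family satisfies (\ref{main}). Let $X=-\cot\Theta$, where $\Theta$ has density proportional to $\sin^p\varphi$ on $(0,\pi)$. Then $X$ has density proportional to $(1+x^2)^{-(p+2)/2}$, so $\sqrt\nu X$ has the $t_\nu$-distribution with $\nu=p+1$. Write $x=-\cot\omega$ with $0<\omega<\pi$. For $0<\varphi<\omega$,
\begin{equation}\label{cot}
x+\cot\varphi=\sqrt{1+x^2}\ \frac{\sin(\omega-\varphi)}{\sin\varphi}.
\end{equation}

Suppose first that $p\ne0$ and the weights are equal. Then $S$ and $T$ are uniform, so the two sides of (\ref{equal}) are $E[(x-X)^p\mid X<x]$ and $E[(X-x)^p\mid X>x]$. By (\ref{cot}),
\[
E[(x-X)^p\mid X<x]=(1+x^2)^{p/2}\,\frac{\int_0^\omega\sin^p(\omega-\varphi)\,d\varphi}{\int_0^\omega\sin^p\varphi\,d\varphi}=(1+x^2)^{p/2}.
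\]
By the symmetry of $X$, the other side has the same value. This proves (i) for $\nu\neq1$.

Now let $p=0$, so that $\Theta$ is uniform. By (\ref{cot}), the left side of (\ref{main}) is
\[
\tfrac12\log(1+x^2)+E\log\sin(\omega(1-S))-E\log\sin(\omega S),
\]
and both expectations are finite. The condition $a_i=a_{k-i}$ implies that $S$ and $1-S$ have the same distribution, so the expectations cancel. Likewise, $b_j=b_{n+1+k-j}$ implies that $T$ and $1-T$ have the same distribution. By the symmetry of $X$, the right side of (\ref{main}) also equals $\frac12\log(1+x^2)$. This proves (ii), which contains the case $\nu=1$ of (i).

\end{document}
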